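# Mean Estimation Under Heterogeneous Privacy: The Exact Price of Each Privacy Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users choose their own Differential Privacy (DP) levels, the minimax error of bounded mean estimation is known up to constant factors. For fixed privacy levels, this precision cannot distinguish private from non-private estimation. We consider any fixed number of groups of comparable size with fixed privacy levels, and show that an estimator built from nested noisy counts is minimax optimal up to an additive error $O(\exp(-cn^{1/4}))$. Consequently, protecting the $j$-th strictest group costs order $n^{-2j}$, with an explicit constant. For two groups we obtain the minimax error up to $o(n^{-3})$, uniformly in the weaker privacy level. The error does not saturate at the threshold known for affine estimators: relaxing privacy up to that threshold yields a vanishing fraction of the available gain. Finally, for all sample sizes and all privacy vectors, we determine the excess over the non-private error up to universal constants.

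## I. Introduction

Heterogeneous Differential Privacy (HDP) lets each user of a trusted server specify a privacy level. Chaudhuri and Courtade [1] studied bounded mean estimation when a fraction $f$ of the $n$ users asks for level $\epsilon_1$ and the others ask for $\epsilon_2\ge\epsilon_1$. Their estimator, ADPM, is a weighted average with Laplace noise, and they proved it minimax optimal within a factor of $1560$. Its error stops decreasing at $\epsilon_2=\epsilon_1+8/(nf\epsilon_1)$, which suggests that the second group can be given this much privacy for free. Chaudhuri, Miagkov and Courtade [2] extended constant-factor optimality to arbitrary privacy vectors.

For fixed $\epsilon_1$ and $f$, the error of ADPM is of order $n^{-1}$, whereas its entire dependence on $\epsilon_2$ is of order $n^{-3}$. Even a sharp leading constant would therefore not tell us whether the minimax error saturates, or how the second group's larger budget should be spent. This work answers both questions.

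### A. Our Contribution

We identify a mechanism that is optimal to every polynomial order in $1/n$. It spends the smallest budget on a noisy count of all users, spends the next increment of budget on a noisy count of the users who still have some left, and so on. The main work is a lower bound against all HDP estimators (Theorem 1).

From this we derive the third-order expansion for two groups (Theorem 2) and the sharp price of each further privacy level (Theorem 3). These three results are asymptotic, and they exclude vanishing $\epsilon_1$ or $f$. Theorem 4 has no such restriction. It strengthens the characterizations in [1], [2] from the total error to the part of the error caused by privacy.

Section II states the results, Section III outlines the proofs, and Section IV compares estimators. Complete proofs are in the appendices.

### B. Related Work

Individual privacy levels were studied in [3], [4]. Optimized affine estimators appear in [5], [6], as well as in [1], [2], which are the closest earlier works. Cyffers and Ziani [7] compare affine estimators with estimators that enforce a single level, and ask for the optimal estimator when there are more than two levels. Dong and Ge [8] treat Gaussian data up to logarithmic factors.

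For a single privacy level, Ghosh, Roughgarden and Sundararajan [9] proved that geometric noise on a count, followed by post-processing, is Bayes optimal for every prior and monotone loss. Gupte and Sundararajan [10] gave a minimax counterpart and characterized the post-processings of the geometric mechanism. We use the three-term operator underlying their characterization, and our Lemma 2 is a quantitative version of [9] for squared loss. Universal optimality fails for multiple counts in general [11], so it cannot simply be invoked here.

Continuing to query users who have budget left is an established idea [12], [13], and randomized rounding is standard. Our contribution is the optimality of their combination with geometric noise. The argument is in the spirit of the stability of linear programs under small perturbations [14].

## II. Problem Definition

Let $\mathcal X=[-1/2,1/2]$. The symbols $\gtrsim,\lesssim,\asymp$ hide universal constants.

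**Definition 1 (HDP).** Given $\boldsymbol\epsilon=(\epsilon^{(1)},\dots,\epsilon^{(n)})$, a randomized estimator $M$ on $\mathcal X^n$ is $\boldsymbol\epsilon$-DP if
$$\mathbb P\{M(\boldsymbol x)\in S\}\ge e^{-\epsilon^{(i)}}\,\mathbb P\{M(\boldsymbol x')\in S\}$$
for every $i$, every measurable $S$, and all $\boldsymbol x,\boldsymbol x'$ differing only in entry $i$. A user with $\epsilon^{(i)}=\infty$ is called public.

The data are i.i.d. from a distribution $P$ on $\mathcal X$ with mean $\mu_P$. Set
$$E(M)=\sup_P\mathbb E\,(M(\boldsymbol X)-\mu_P)^2,\qquad L(\boldsymbol\epsilon)=\inf_{M\ \boldsymbol\epsilon\text{-DP}}E(M).$$
Without privacy, the minimax error is
$$L_0=\frac1{4(1+\sqrt n)^2}.$$
Specifically, for $T\sim\mathrm{Bin}(n,p)$, the Hodges–Lehmann estimator $(T+\sqrt n/2)/(n+\sqrt n)$ has constant risk $L_0$. It is the posterior mean under $\mathrm{Beta}(\sqrt n/2,\sqrt n/2)$, which we call the Beta prior [15].

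With privacy, [2, Theorems 1 and 2] give, for all $n$ and $\boldsymbol\epsilon\in(0,\infty)^n$,
$$L(\boldsymbol\epsilon)\asymp\min\{A(\boldsymbol\epsilon),\tfrac14\},\qquad A(\boldsymbol\epsilon)=\min_{\boldsymbol w}\Big\{\tfrac14\|\boldsymbol w\|_2^2+2\|\boldsymbol w/\boldsymbol\epsilon\|_\infty^2\Big\},\tag{1}$$
where $\boldsymbol w$ ranges over probability vectors and division is entrywise.

Except in Theorem 4, there are $m\ge2$ groups, with sizes $n_1,\dots,n_m$ and levels $\epsilon_1\le\dots\le\epsilon_m$. Put $\epsilon_0=0$ and $\Delta_j=\epsilon_j-\epsilon_{j-1}$. For some fixed $\alpha>0$ we assume
$$n_j\ge\alpha n\quad(j\le m),\qquad \alpha\le\Delta_j\le1/\alpha\quad(j<m).\tag{2}$$
The last gap $\Delta_m\in[0,\infty]$ is unrestricted and may depend on $n$.

### A. Main Results

Let $Z_1,\dots,Z_m$ be independent two-sided geometric variables, with mass functions and variances
$$G_j(z)=\tanh(\Delta_j/2)\,e^{-\Delta_j|z|},\qquad V_j=\frac1{\cosh\Delta_j-1}.$$

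> **Algorithm 1: Layered Geometric Estimator (LGE)**
>
> 1. Replace each $x_i$ by an independent bit with mean $x_i+1/2$.
> 2. Let $T_j$ be the sum of the bits in groups $j,\dots,m$, and set $Y_j=T_j+Z_j$. Take $Y_m=T_m$ if $\Delta_m=\infty$, and $Y_m=0$ if $\Delta_m=0$.
> 3. Return $d^*(Y)-1/2$, where $d^*$ minimizes $\max_{p\in[0,1]}\mathbb E_p(d(Y)-p)^2$ and $\mathbb E_p$ refers to i.i.d. Bernoulli$(p)$ bits.

Clipping each $Y_j$ to $[0,n]$ gives a sufficient statistic. Hence $d^*$ solves a data-independent convex problem in at most $(n+1)^m$ variables.

**Theorem 1 (Optimality to All Orders).** LGE is $\boldsymbol\epsilon$-DP. Under (2), there are $c,C>0$ depending only on $m$ and $\alpha$ such that
$$E(\mathrm{LGE})-Ce^{-cn^{1/4}}\le L(\boldsymbol\epsilon)\le E(\mathrm{LGE}).$$

For two groups with $n_1=nf$, write $L(\epsilon_1,\epsilon_2,n,f)$ for $L(\boldsymbol\epsilon)$. Let $\xi$ be standard normal, and let $\zeta$ be independent with density $e^{-|z|}/2$. Define
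$$\Psi(\tau)=\mathbb E\,\mathrm{Var}(\xi\mid\tau\xi+\zeta),\qquad\Psi(\infty)=0.$$
Then $\Psi(0)=1$, and $0<\Psi(\tau)\le2/(2+\tau^2)$ for finite $\tau$.

**Theorem 2 (Two Groups).** As $n\to\infty$, uniformly over $f\in[\alpha,1-\alpha]$, $\epsilon_1\in[\alpha,1/\alpha]$ and $\epsilon_2\in[\epsilon_1,\infty]$,
$$L(\epsilon_1,\epsilon_2,n,f)=\frac{n/4+V_1}{(n+\sqrt n)^2}-\frac{4(1-f)V_1^2}{fn^3}\left[1-\Psi\Big(\frac{\epsilon_2-\epsilon_1}2\sqrt{nf(1-f)}\Big)\right]+o(n^{-3}).$$

Let $L_j$ be the minimax error when groups $1,\dots,j$ keep their levels and the remaining groups are public. Thus $L_m=L(\boldsymbol\epsilon)$.

**Theorem 3 (Price of Each Level).** Assume (2) and $\alpha\le\Delta_m\le1/\alpha$. For $1\le j\le m$,
$$L_j-L_{j-1}=(1+o(1))\,\frac{V_j}{n^2}\prod_{i<j}\Big(\frac{4V_i}{n_i}\Big)^2.$$

**Theorem 4 (All Parameters).** For every $n\ge1$ and every $\boldsymbol\epsilon\in(0,\infty)^n$ with smallest entry $\epsilon_{\min}$,
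$$L(\boldsymbol\epsilon)-L_0\asymp\begin{cases}\min\{A(\boldsymbol\epsilon)-\frac1{4n},\,1\},&\epsilon_{\min}\le1,\\[2pt] e^{-\epsilon_{\min}}/n^2,&\epsilon_{\min}>1.\end{cases}$$

### B. Interpreting the Bounds

**The transition has width $n^{-1/2}$.** Fix $\epsilon_1$ and $f$. Making the second group public lowers the minimax error by $(4+o(1))(1-f)V_1^2/(fn^3)$. At the ADPM threshold $\epsilon_2=\epsilon_1+8/(nf\epsilon_1)$, the argument of $\Psi$ tends to zero, so asymptotically none of this gain is available. All of it is asymptotically available exactly when $\sqrt n(\epsilon_2-\epsilon_1)\to\infty$. This is consistent with the theorems of [1], which hold up to constant factors.

**No fixed level is exactly free.** For fixed $\epsilon_1<\epsilon_2<\infty$,
$$L(\epsilon_1,\epsilon_2,n,f)-L(\epsilon_1,\infty,n,f)\sim\frac{16}{f^2n^4(\cosh\epsilon_1-1)^2\,(\cosh(\epsilon_2-\epsilon_1)-1)}.$$
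The price is very small, but its coefficient is positive and strictly decreasing in $\epsilon_2$.

## III. Proof Sketches

### A. Upper Bound

Rounding reduces the problem to a Bernoulli parameter $p$. We take a minimax rule for $p$ near $1/2$ and blend it with $Y_1/n$, whose risk is smaller away from $1/2$. This shows that $E(\mathrm{LGE})$ is essentially the largest Bayes risk of $Y$ over priors supported near $1/2$.

### B. Lower Bound

For every such prior, the posterior mean has a hierarchy of scales: a unit change in $Y_{j+1}$ moves it about $n$ times less than a unit change in $Y_j$. A good estimate therefore encodes $Y_1,Y_2,\dots$ like successive digits.

We deconvolve an arbitrary private estimator one layer at a time. The resulting kernels may be signed. At layer $j$, mass placed on a wrong digit incurs a proportional penalty. The same mass controls how much the kernel can violate the residual privacy constraint at layer $j+1$. Since the next layer operates at a much smaller scale, the violation never recovers the penalty.

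## IV. Comparison with Baseline Schemes

Fix $0<\epsilon_1<\epsilon_2$ and $f\in(0,1)$. One explicit post-processing of the two layers is
$$\frac{Y_1-\kappa\,((1-f)Y_1-Y_2)-n/2}{n+\sqrt n},\qquad\kappa=\frac{4V_1}{nf}.\tag{3}$$
The contrast $(1-f)T_1-T_2$ is centered and uncorrelated with $T_1$. Hence the worst-case error of (3) is
$$\frac{n/4+(1-\kappa(1-f))^2V_1+\kappa^2\,(nf(1-f)/4+V_2)}{(n+\sqrt n)^2}.$$
Direct variance calculations and Theorems 1 and 2 give the following comparison.

| Estimator $M$ | $E(M)-L(\boldsymbol\epsilon)$ |
|---|---|
| ADPM [1] | $\sim\frac12n^{-3/2}$ |
| ADPM divided by $1+\lVert\boldsymbol w\rVert_2$ | $\sim(2/\epsilon_1^2-V_1)\,n^{-2}$ |
| $(Y_1-n/2)/(n+\sqrt n)$ | $\sim4(1-f)V_1^2/(fn^3)$ |
| Estimator (3) | $o(n^{-3})$ |
| LGE | $O(e^{-cn^{1/4}})$ |

## V. Conclusion

For a fixed menu of privacy levels, each chosen by a positive fraction of users, nested geometric counts are minimax optimal to all polynomial orders. Each successive level affects the error two orders later than its predecessor. We have not optimized the constants or the exponent $1/4$ in Theorem 1. For vanishing privacy levels or a growing number of groups, we determine the cost of privacy only up to constants.

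## Appendix A: Useful Results

Until the proof of Theorem 4, we assume (2) and take $n$ large. Constants depend only on $m$ and $\alpha$. A quantity is *negligible*, written $\mathrm{negl}$, if its absolute value is $O(e^{-cn^{1/4}})$. Set
$$\rho=1/\log n,\qquad\ell=n^{5/8},\qquad\Theta=[\tfrac12-\rho,\tfrac12+\rho].$$
We write $a\simeq b$ for $a=(1+O(\rho))b$. For a signed measure $h$, the variation measure is $|h|$ and the mass of the negative part is $\|h_-\|$. The unit vectors of $\mathbb Z^m$ are $e_1,\dots,e_m$.

Let the bits be i.i.d. Bernoulli$(p)$, where $p$ has a prior on $\Theta$ that is not a point mass. All estimates are uniform in this prior. For $0\le j\le m$, let
$$U^j=(Y_1,\dots,Y_j,T_{j+1},\dots,T_m)$$
have mass function $P_j$, and define
$$g_j(x)=\mathbb E[p\mid U^j=x],\qquad B_j=\mathbb E\,(g_j(U^j)-p)^2.$$
Given $T_{j+1}$, the later counts are independent of $(p,T_{\le j},Z)$. Hence $g_j(x)$ depends only on $x_{\le j+1}$. We also put
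$$v(t)=4\,\mathrm{Var}(p\mid T_1=t),\qquad\kappa_j=\prod_{i<j}\frac{4V_i}{n_i},\qquad\omega(x)=P_0(x)\,v(x_1)^2.$$

With $N_i=n_i+\dots+n_m$, the *typical set* is
$$\mathcal T=\{x\in\mathbb Z^m:\ |x_1-n/2|\le2\rho n,\ \ |x_i-N_ix_1/n|\le\ell\ \text{ for } i\ge2\}.$$
Outside an event of negligible probability, $|T_i-N_ip|\le\ell/8$ for all $i$ and $|Z_i|\le\ell/8$ for all $i<m$. Thus, in $\|\cdot\|_1$ distance,
$$\mathbb P\{\mathrm{dist}(U^j,\mathcal T^c)\le\ell/2\}=\mathrm{negl}\qquad(j<m).\tag{4}$$
Call $x$ *central* if $\max_i|x_i-N_i/2|\le K\rho n$, where $K$ is any fixed constant. Typical points are central.

**Lemma 1 (Hierarchy of Scales).** For central $x$ and $0\le j<m$, the following hold.

- **(a)** $P_j(x)\simeq P_0(x)\simeq P_0(x+e_i)$ for all $i$, and $v(x_1+1)\simeq v(x_1)$.
- **(b)** If $j\ge1$, then given $U^j=x$, the event $|Z_j|>\rho n$ has negligible probability. Conditioned also on $|Z_j|\le\rho n$, the variable $Z_j$ has mean $O(\rho)$ and variance $\simeq V_j$.
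- **(c)** $g_j(x+e_{j+1})-g_j(x)\simeq\kappa_{j+1}v(x_1)$.
- **(d)** If $j\ge1$, then $g_j(x)-g_{j-1}(x)=O(\rho)\,\kappa_jv(x_1)$.

If $\Delta_m\in[\alpha,1/\alpha]$, then (a), (b) and (4) also hold for $j=m$.

*Proof.* Fix $p\in\Theta$ and let $b_i$ be the $\mathrm{Bin}(n_i,p)$ mass function. Then $\mathbb P_p(T=x)=\prod_ib_i(x_i-x_{i+1})$, with $x_{m+1}=0$. Each $b_i$ is log-concave, and $b_i(d+1)\simeq b_i(d)$ for $d=n_i/2+O(\rho n)$. Therefore
$$\frac{\mathbb P_p(T=x-z)}{\mathbb P_p(T=x)}\le e^{C\rho\|z\|_1}\quad\text{for all }z,$$
and this ratio is at least $e^{-C\rho\|z\|_1}$ when $\|z\|_\infty\le\rho n$.

Summing against the exponentially decaying weights $\prod_{i\le j}G_i(z_i)$ proves (b) and the first part of (a) under each $\mathbb P_p$, and hence under the prior. The posteriors of $p$ given $U^j=x$, $T=x$ and $T=x+e_i$ thus have mutual densities $\simeq1$. Their variances are all $\simeq v(x_1)/4$, which completes (a). The same argument covers $j=m$ under the extra assumption.

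We now use the following identity twice. Reweighting the law of $X$ by $r>0$ changes the mean of $F(X)$ by
$$\frac{\mathbb E[(F(X)-F(X'))(r(X)-r(X'))]}{2\,\mathbb E\,r(X)},\tag{5}$$
where $X'$ is an independent copy.

Let $F_j(x)=\mathbb E_p[T_1\mid U^j=x]$, which depends only on $x_{\le j+1}$. We claim that
$$F_j(x+e_{j+1})-F_j(x)\simeq\kappa_{j+1},\qquad F_j(x)-F_{j-1}(x)=O(\rho\kappa_j)\quad(j\ge1).\tag{6}$$
The first relation also holds for $j=0$, since $F_0(x)=x_1$. We proceed by induction, for all fixed $K$ simultaneously. We have
$$F_j(x)=\mathbb E_p[F_{j-1}(x-Z_je_j)\mid U^j=x].$$
On $|z|\le\rho n$, the function $z\mapsto F_{j-1}(x-ze_j)$ has increments $\simeq-\kappa_j$. Conditioning on this range causes a negligible error, which is $o(\rho\kappa_m)$. The second relation in (6) now follows from (b).

Replacing $x$ by $x+e_{j+1}$ leaves this function of $z$ unchanged. It reweights the law of $Z_j$ by
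$$r(z)=\frac{d-z}{n_j-d+z+1},\qquad d=x_j-x_{j+1}.$$
On the same range, $r\simeq1$ and its increments are $\simeq-4/n_j$. By (5), the mean changes by $\simeq4\kappa_jV_j/n_j=\kappa_{j+1}$. This proves (6).

Finally, let $S,S'$ be the two conditioning events compared in (c) or (d), and put $r(p)=\mathbb P_p(S')/\mathbb P_p(S)\simeq1$. Differentiating the Bernoulli likelihood gives
$$\frac{r'(p)}{r(p)}=\frac{\mathbb E_p[T_1\mid S']-\mathbb E_p[T_1\mid S]}{p(1-p)}.$$
Throughout $\Theta$, we thus have $r'\simeq4\kappa_{j+1}$ in case (c) and $r'=O(\rho\kappa_j)$ in case (d). Apply (5) to the posterior of $p$ given $S$. ∎

**Lemma 2 (Stability of the Geometric Mechanism).** Let $\mathcal W$ be a finite integer interval. Let $P$ be a sequence on $\mathcal W$ with $\tilde P\le P\le2\tilde P$ for some positive log-concave $\tilde P$. Let $g:\mathcal W\to I$ be nondecreasing, where $I$ is a closed interval of length $w$. For $\beta\in[0,1]$, let $Z$ have mass function proportional to $\beta^{|z|}$, and set
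$$\mathrm{mmse}(P,g)=\min_{\hat g}\sum_tP(t)\,\mathbb E\,(\hat g(t+Z)-g(t))^2,$$
where for $\beta=1$ the minimum is over constants. Then any signed measures $h_t$ on $I$ of total mass one satisfy
$$\sum_tP(t)\int(a-g(t))^2h_t(da)\ge\mathrm{mmse}(P,g)-6w^2|\mathcal W|\sum_tP(t)\eta_t,$$
where
$$\eta_t=\|(h_t)_-\|+\sum_{t'\in\mathcal W,\ |t'-t|=1}\|(h_t-\beta h_{t'})_-\|.$$

*Proof.* Take $\mathcal W=\{0,\dots,N\}$ and $I=[0,w]$. By continuity, we may assume $0<\beta<1$. The minimizer is
$$\hat g(y)=\frac{\sum_tP(t)\beta^{|y-t|}g(t)}{\sum_tP(t)\beta^{|y-t|}}.$$
It is nondecreasing by the monotone likelihood ratio property, and it is constant on $y\le0$ and on $y\ge N$. For $u\in[0,w]$, put
$$c_t=P(t)(u-g(t)),\qquad\psi_t=h_t((u,w])-\mathbb P\{\hat g(t+Z)>u\}.$$
Since $(a-g)^2=g^2+2\int_0^w(u-g)\mathbf 1\{a>u\}\,du$, it suffices to show
$$\sum_tc_t\psi_t\ge-3w|\mathcal W|\sum_tP(t)\eta_t.\tag{7}$$
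Define $\lambda_t=\sum_{s\le t}\beta^{t-s}c_s$ and $\lambda'_t=-\sum_{s\ge t}\beta^{s-t}c_s$.

Suppose first that $\hat g(k)\le u<\hat g(k+1)$ for some $0\le k<N$. This gives $\lambda_k\ge\beta\lambda'_{k+1}$ and $\lambda'_{k+1}\ge\beta\lambda_k$. Summation by parts yields
$$\sum_tc_t\psi_t=\sum_{t\le k}\theta_t(\psi_t-\beta\psi_{t+1})+\sum_{t>k}\theta_t(\beta\psi_{t-1}-\psi_t).\tag{8}$$
Here $\theta_t=\lambda_t$ for $t<k$, $\theta_t=\lambda'_t$ for $t>k+1$, and
$$\theta_k=\frac{\lambda_k-\beta\lambda'_{k+1}}{1-\beta^2}\in[0,\lambda_k],\qquad\theta_{k+1}=\frac{\lambda'_{k+1}-\beta\lambda_k}{1-\beta^2}\in[0,\lambda'_{k+1}].$$
We have $\mathbb P(Z\ge r)=\beta^r/(1+\beta)$ for integers $r\ge0$. So the two brackets in (8) equal $(h_t-\beta h_{t+1})((u,w])$ and $(h_t-\beta h_{t-1})([0,u])$, respectively. Each is at least $-\eta_t$.

It remains to bound the multipliers, and by symmetry we consider $t\le k$. The sequence $c_s$ is first nonnegative and then nonpositive. Thus the partial sums $\beta^{-t}\lambda_t$ first rise from zero and then fall. As $\lambda_k\ge0$, we get $\lambda_t\ge0$.

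Put $Q_s=\beta^{-s}P(s)$. Then $\beta^{-k}\lambda_k\le\beta^{-k-1}\lambda'_{k+1}\le w\sum_{s>k}Q_s$, so
$$\beta^{-t}\lambda_t\le w\min\Big\{\sum_{s\le t}Q_s,\ \sum_{s>t}Q_s\Big\}.$$
Since $\beta^{-s}\tilde P(s)$ is unimodal, one of these two sums is at most $2|\mathcal W|Q_t$. Hence $0\le\theta_t\le2w|\mathcal W|P(t)$, which proves (7) in this case.

If $u\ge\hat g(N)$, then $\psi_t=h_t((u,w])\ge-\eta_t$. Replacing $u$ by $\hat g(N)$ in $c_t$ alone therefore increases $\sum_tc_t\psi_t$ by at most $w\sum_tP(t)\eta_t$. After this replacement $\lambda_N=0$, and the sum equals $\sum_{t<N}\lambda_t(\psi_t-\beta\psi_{t+1})$. The same bounds on the multipliers give (7). The case $u<\hat g(0)$ is symmetric. ∎

## Appendix B: Upper Bound Proof

A bit in group $j$ affects only $T_1,\dots,T_j$, so its privacy loss is at most $\Delta_1+\dots+\Delta_j=\epsilon_j$. Changing the user's real-valued datum only changes the mixture weights of the two bit values. Hence LGE is $\boldsymbol\epsilon$-DP, and $L(\boldsymbol\epsilon)\le E(\mathrm{LGE})$. The rounded bits are i.i.d. Bernoulli$(\mu_P+1/2)$, so $E(\mathrm{LGE})$ is the value of the problem in Step 3.

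Let $\Lambda_j$ be the maximum of $B_j$ over priors on $\Theta$. After clipping, the sample space is finite, so this maximum is attained and the minimax theorem applies.

The Beta prior has density proportional to $(1-(2p-1)^2)^{\sqrt n/2-1}$, and so gives negligible mass to $\Theta^c$. Conditioning it on $\Theta$ shows that
$$\Lambda_j\ge\Lambda_0\ge L_0-\mathrm{negl}.\tag{9}$$

**Lemma 3.** $E(\mathrm{LGE})\le\Lambda_m+\mathrm{negl}$.

*Proof.* By the minimax theorem, some rule $d(Y)\in[0,1]$ has risk at most $\Lambda_m$ throughout $\Theta$. Let $\hat p$ be $Y_1/n$ clipped to $[0,1]$. When $|p-1/2|\ge\rho/4$, (9) gives
$$\mathbb E_p(\hat p-p)^2\le\frac{p(1-p)}n+\frac{V_1}{n^2}\le(1-\rho^2/5)\Lambda_m.$$
Consider the rule $(1-\chi(\hat p))\,d(Y)+\chi(\hat p)\,\hat p$, where
$$\chi(u)=\min\big\{1,\exp\big(n^{1/3}(|u-\tfrac12|-\rho/2)\big)\big\}.$$
Outside an event of negligible probability, $|\hat p-p|\le n^{-3/8}$. In that case $|\chi(\hat p)/\chi(p)-1|\le\eta$, where $\eta=2n^{-1/24}$.

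If $p\notin\Theta$, then $\chi(\hat p)=1$ on this event. If $|p-1/2|<\rho/4$, then $\chi(\hat p)$ is negligible on it. Both cases give the required bound. For the remaining $p$, convexity bounds the risk by
$$\big[1-(1-\eta)\chi(p)+(1+\eta)(1-\rho^2/5)\chi(p)\big]\Lambda_m+\mathrm{negl}.$$
The bracket is at most one because $\eta=o(\rho^2)$. ∎

## Appendix C: Lower Bound Proof

Fix a prior as in Appendix A. We show that every $\boldsymbol\epsilon$-DP estimator of $p$ from the bits has Bayes risk at least $B_m-\mathrm{negl}$. Distributions on $\{\pm1/2\}$ are admissible, so this gives $L(\boldsymbol\epsilon)\ge\Lambda_m-\mathrm{negl}$. Together with Lemma 3, it proves Theorem 1.

### A. Deconvolution and Cells

Clip the estimator to $[0,1]$ and randomly permute the users within each group. This preserves privacy and does not increase the risk. The output law is then a kernel $q(\cdot\mid T)$. Extend it to all $x\in\mathbb Z^m$ by clipping each group count $x_i-x_{i+1}$ to $[0,n_i]$. With $u_j=e_1+\dots+e_j$, privacy gives the inequality of measures
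$$q(\cdot\mid x)\ge e^{-\epsilon_j}q(\cdot\mid x\pm u_j).\tag{10}$$

Set $h_0=q$. For $1\le j<m$ and $\beta=e^{-\Delta_j}$, define
$$h_j(\cdot\mid x)=\frac{(1+\beta^2)h_{j-1}(\cdot\mid x)-\beta h_{j-1}(\cdot\mid x+e_j)-\beta h_{j-1}(\cdot\mid x-e_j)}{(1-\beta)^2}.\tag{11}$$
These signed measures have total mass one and total variation at most $C$. They have densities with respect to the sum of the finitely many distinct measures $q(\cdot\mid x)$. The operator in (11) inverts convolution with $G_j$, so
$$h_{j-1}(\cdot\mid x)=\mathbb E\,h_j(\cdot\mid x+Z_je_j).\tag{12}$$

Call $y\in\mathbb Z^j$ typical if it is a prefix of a point of $\mathcal T$. Put $I(\emptyset)=J(\emptyset)=[0,1]$. For typical $y$ of length $1\le j<m$, define three objects.

- The *center* is $\gamma(y)=g_{j-1}(y)$. By Lemma 1(c), it increases in $y_j$ with gaps $\simeq\kappa_jv(y_1)$.
- The *cell* $J(y)$ is the set of $a\in J(y_{<j})$ whose nearest center among the typical $\gamma(y_{<j},\cdot)$ is $\gamma(y)$, with ties broken downward. Cells of the same length partition $[0,1]$.
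- The *interval* $I(y)$ is the convex hull of $\{g_j(y,t):(y,t)\text{ typical}\}$, extended by $\kappa_{j+1}v(y_1)$ at each end.

For atypical $y$, put $I(y)=[0,1]$. For typical $y$, Lemma 1(c) and (d) give
$$|I(y)|\le C\ell\kappa_{j+1}v(y_1),\qquad I(y)\subset\{a:|a-\gamma(y)|\le C\rho\kappa_jv(y_1)\}\subset I(y_{<j}).\tag{13}$$

Write $a_j$ for the projection of $a$ onto $I(x_{\le j})$ when $U^j=x$. For $0\le j<m$, define
$$R_j=\mathbb E\int(a_j-p)^2\,h_j(da\mid U^j),\qquad\mathcal E_j=\sum_{x\in\mathcal T}\omega(x)\,|h_j|\big(J(x_{\le j})^c\mid x\big).$$
Thus $R_0$ is the Bayes risk of the estimator, and $\mathcal E_0=0$. In general, $\mathcal E_j$ measures the mass placed in wrong cells.

### B. Wrong Cells Control Privacy Violations

**Lemma 4.** For $0\le j<m$, $0\le\beta\le e^{-\Delta_{j+1}}$ and either sign,
$$\sum_{x\in\mathcal T}\omega(x)\,\big\|\big(h_j(\cdot\mid x)-\beta h_j(\cdot\mid x\pm e_{j+1})\big)_-\big\|\le C\mathcal E_j+\mathrm{negl}.$$

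*Proof.* For $j=0$, the left side vanishes by (10). Let $j\ge1$, and write $x=(k,t)$ with $k\in\mathbb Z^j$. By Lemma 1(a) and (4), the parts of these measures outside $J(k)$ contribute at most $C\mathcal E_j+\mathrm{negl}$.

For the parts inside $J(k)$, let $\Gamma(z)=\prod_{i\le j}G_i(z_i)$. By (12),
$$q(\cdot\mid k',t')=\sum_y\Gamma(y-k')\,h_j(\cdot\mid y,t').$$
The points $x\mp u_j$ and $x\pm e_{j+1}$ differ by $\pm u_{j+1}$. So (10) implies
$$q(\cdot\mid x\mp u_j)-\beta e^{-\epsilon_j}q(\cdot\mid x\pm e_{j+1})\ge0.$$
Expand both kernels. Since $\Gamma(\pm(1,\dots,1))=e^{-\epsilon_j}\Gamma(0)$, the terms with $y=k$ sum to
$$e^{-\epsilon_j}\Gamma(0)\big[h_j(\cdot\mid x)-\beta h_j(\cdot\mid x\pm e_{j+1})\big].$$
The prefactor is bounded below by (2). The negative mass of the bracket on $J(k)$ is therefore at most
$$C\sum_{y\ne k}\Gamma(y-k)\sum_{x'\in\{(y,t),\,(y,t)\pm e_{j+1}\}}|h_j|(J(k)\mid x').$$

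Multiply by $\omega(x)$ and sum over $x\in\mathcal T$. If $x'\notin\mathcal T$, then either $x$ is within $\ell/2$ of $\mathcal T^c$ or $\|y-k\|_1\ge\ell/2-1$. These terms are negligible in total, by (4) and the decay of $\Gamma$.

If $x'\in\mathcal T$, iterating Lemma 1(a) gives $\omega(x)\le e^{C\rho\|x-x'\|_1}\omega(x')$. Hence $\omega(x)\Gamma(y-k)\le C\omega(x')$. For fixed $x'$, the cells $J(k)$ with $k\ne y$ are disjoint subsets of $J(y)^c$. These terms therefore sum to at most $C\mathcal E_j$. ∎

### C. Wrong Cells Are Penalized

**Lemma 5.** For $1\le j<m$,
$$R_{j-1}-R_j\ge c\kappa_j^2\mathcal E_j-C\ell^2\kappa_j^2\mathcal E_{j-1}-\mathrm{negl}.$$

*Proof.* Use (12) in $R_{j-1}$ and condition on $U^j$. This gives
$$R_{j-1}-R_j=\sum_xP_j(x)\int D(a,x)\,h_j(da\mid x),$$
where
$$D(a,x)=(a_{j-1}-g_j(x))^2-(a_j-g_j(x))^2.$$
Atypical $x$ contribute negligibly. For $x\in\mathcal T$ we have $g_j(x)\in I(x_{\le j})\subset I(x_{<j})$, so $0\le D\le|I(x_{<j})|^2$. In particular,
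$$0\le P_j(x)D(a,x)\le C\ell^2\kappa_j^2\,\omega(x)\qquad(j\ge2).\tag{14}$$
By (11), Lemma 1(a) and (4),
$$\sum_{x\in\mathcal T}\omega(x)\,|h_j|(J(x_{<j})^c\mid x)\le C\mathcal E_{j-1}+\mathrm{negl}.\tag{15}$$
Outputs $a\notin J(x_{<j})$ occur only when $j\ge2$. By (14) and (15), they contribute at least $-C\ell^2\kappa_j^2\mathcal E_{j-1}-\mathrm{negl}$.

Now fix all coordinates of $x$ except $x_j=y$, and regard everything as a function of the integer $y$. The values of $y$ with $x\in\mathcal T$ form an interval $\mathcal Y$, which we may assume nonempty. Fix $a\in J(x_{<j},k)$. Let $W(y)=P_j(x)D(a,x)$ on $\mathcal Y$ and $W(y)=0$ elsewhere. With $\beta=e^{-\Delta_j}$, we claim that for $y\in\mathcal Y$,
$$\begin{aligned}W(y)-\beta W(y+1)&\ge c\kappa_j^2\omega(y)&&\text{if }y<k,\\ W(y)-\beta W(y-1)&\ge c\kappa_j^2\omega(y)&&\text{if }y>k.\end{aligned}\tag{16}$$

To see this, write $\gamma_y=\gamma(x_{<j},y)$ and $d_y=|a_{j-1}-\gamma_y|$. All these centers lie in $I(x_{<j})$, so $\gamma_k$ is also a nearest center to $a_{j-1}$. For $y<k$, it follows that $d_y\ge d_{y+1}$ and
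$$d_y\ge(\gamma_{y+1}-\gamma_y)/2\ge\kappa_jv(x_1)/3.$$
By (13) and Lemma 1(a), $W(y)\simeq P_j(x)d_y^2$ and $W(y+1)\le(1+O(\rho))P_j(x)d_y^2$. Since $\beta\le e^{-\alpha}$, the first line of (16) follows. The second is symmetric.

Let $h(y)$ be the density at $a$ of $h_j(\cdot\mid x)$. Let $s^\pm(y)$ be the density at $a$ of $h_{j-1}(\cdot\mid x)-\beta h_{j-1}(\cdot\mid x\pm e_j)$. Then (11) reads
$$(1-\beta)^2h(y)=s^+(y)-\beta s^+(y-1)=s^-(y)-\beta s^-(y+1).\tag{17}$$
Use the first expression for $y\le k$ and the second for $y>k$. Summing by parts,
$$\begin{aligned}(1-\beta)^2\sum_yW(y)h(y)={}&\sum_{y<k}[W(y)-\beta W(y+1)]\,s^+(y)+W(k)\,s^+(k)\\&+W(k+1)\,s^-(k+1)+\sum_{y>k+1}[W(y)-\beta W(y-1)]\,s^-(y).\end{aligned}$$

A term $s^\pm(y)$ with $y\notin\mathcal Y$ appears only next to an endpoint of $\mathcal Y$. Its coefficient is at most $CP_j$ at that endpoint in absolute value. We call such terms *boundary terms*. After integration over $a$ and summation over lines, they are negligible by (4).

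For $y\in\mathcal Y$, the coefficient lies in $[0,W(y)]$, and by (16) it is at least $c\kappa_j^2\omega(y)$ unless $y=k$. Write $s=|s|-2s_-$ and use (14). When $j=1$, (14) is not needed because $s^\pm\ge0$. Up to boundary terms, the right side is at least
$$c\kappa_j^2\Big[\sum_{y<k}\omega(y)|s^+(y)|+\sum_{y>k}\omega(y)|s^-(y)|\Big]-C\ell^2\kappa_j^2\sum_y\omega(y)\big[s^+(y)_-+s^-(y)_-\big],$$
with all sums over $\mathcal Y$. By (17) and Lemma 1(a), the first bracket is at least $c\sum_{y\ne k}\omega(y)|h(y)|$, again up to boundary terms.

Integrate over $a\in J(x_{<j})$ and sum over lines. By (15), the sum $\sum_{y\ne k}\omega(y)|h(y)|$ becomes at least $\mathcal E_j-C\mathcal E_{j-1}-\mathrm{negl}$. By Lemma 4, the weighted negative parts total at most $C\mathcal E_{j-1}+\mathrm{negl}$. The lemma follows. ∎

### D. The Last Layer

Since $h_{m-1}$ has total mass one,
$$R_{m-1}=B_{m-1}+\sum_{x\in\mathcal T}P_{m-1}(x)\int(a_{m-1}-g_{m-1}(x))^2\,h_{m-1}(da\mid x)+\mathrm{negl}.$$
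For each typical $y\in\mathbb Z^{m-1}$, apply Lemma 2 on $\mathcal W=\{t:(y,t)\in\mathcal T\}$ with
$$P=P_{m-1}(y,\cdot),\qquad g=g_{m-1}(y,\cdot),\qquad I=I(y),\qquad\beta=e^{-\Delta_m}.$$
Take $h_t$ to be the image of $h_{m-1}(\cdot\mid y,t)$ under projection onto $I(y)$. The hypotheses hold by Lemma 1(a) and (c), because
$$P_0(x)=\mathbb P(T_1=x_1)\binom n{x_1}^{-1}\prod_i\binom{n_i}{x_i-x_{i+1}}$$
is log-concave in $x_m$.

The minimizers in Lemma 2, one for each $y$, together define a rule based on $Y$. Let this rule equal $1/2$ on atypical prefixes. Its Bayes risk is $B_{m-1}+\sum_y\mathrm{mmse}(P,g)+\mathrm{negl}$, and this is at least $B_m$.

Projection does not increase negative mass. So Lemma 4, applied with $\beta=0$ and with $\beta=e^{-\Delta_m}$, bounds the terms $\eta_t$. Using $|\mathcal W|\le3\ell$ and (13), we obtain
$$R_{m-1}\ge B_m-C\ell^3\kappa_m^2\mathcal E_{m-1}-\mathrm{negl}.$$
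Adding the inequalities of Lemma 5 gives
$$R_0-B_m\ge\sum_{j=1}^{m-1}\big(c\kappa_j^2-C\ell^3\kappa_{j+1}^2\big)\mathcal E_j-\mathrm{negl}.$$
Since $\ell^3\kappa_{j+1}^2/\kappa_j^2=O(n^{-1/8})$, every coefficient is positive for large $n$. This proves Theorem 1, with small $n$ absorbed into the constant $C$. ∎

## Appendix D: The Price of Privacy

Apply Appendices B and C with the groups after $j$ merged into one public group. This gives $L_j=\Lambda_j+\mathrm{negl}$ for $1\le j\le m$. If the prior $\pi_j$ attains $\Lambda_j$, then for $j\ge2$,
$$(B_j-B_{j-1})(\pi_{j-1})-\mathrm{negl}\le L_j-L_{j-1}\le(B_j-B_{j-1})(\pi_j)+\mathrm{negl}.\tag{18}$$
We do not need to identify these priors, because the following property suffices.

**Lemma 6.** Under any $\pi_j$ with $1\le j\le m$, we have $\sum_{x\in\mathcal T}\omega(x)=(1+o(1))\,n^{-2}$.

*Proof.* By Jensen's inequality,
$$\mathbb E\,v(T_1)^2\le16\,\mathbb E\,(p-T_1/n)^4\le Cn^{-2}.$$
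For typical $t$ and $|z|\le\rho n$, Lemma 1 gives $|g_0(t+z)-g_0(t)|\le C|z|e^{C\rho|z|}v(t)$. Using $g_0(Y_1)$ as an estimator, with $Y_1$ clipped to $[0,n]$, we get $B_j\le B_0+Cn^{-2}$.

Put $r(t)=g_0(t)-(t+\sqrt n/2)/(n+\sqrt n)$. The Hodges–Lehmann estimator has constant risk, so (9) implies
$$\mathbb E\,r(T_1)^2=L_0-B_0\le Cn^{-2}.$$
Let $k=\lfloor\rho^{-1/2}\rfloor$. Uniformly over typical $t$, Lemma 1 gives $\mathbb P(T_1=t)\le2\,\mathbb P(T_1=t+k)$ and
$$\frac{r(t+k)-r(t)}k=(1+o(1))\,v(t)-\frac1{n+\sqrt n}.$$
Under the law of $T_1$ restricted to typical values, the left side has $L^2$ norm $O(1/(kn))=o(1/n)$. The claim follows from (4). ∎

### A. Proof of Theorem 2

First let $\epsilon_2=\epsilon_1$. The estimator $(Y_1-n/2)/(n+\sqrt n)$ has constant risk $(n/4+V_1)/(n+\sqrt n)^2$. Conversely, by Theorem 1, the minimax error is at least the Bayes risk of $Y_1$ under the Beta prior, up to a negligible term. This Bayes risk is
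$$\frac{n/4+V_1-\mathbb E\big[(\mathbb E[Z_1\mid Y_1])^2\big]}{(n+\sqrt n)^2}.$$
Under this prior, with $a=\sqrt n/2-1$,
$$\frac{\mathbb P(T_1=t+1)}{\mathbb P(T_1=t)}=\frac{1+a/(t+1)}{1+a/(n-t)}.$$
The ratio decreases in $t$ and equals $1+O(\rho/\sqrt n)$ for $t=n/2+O(\rho n)$. The argument for Lemma 1(b) thus gives $\mathbb E[Z_1\mid Y_1=y]=O(\rho/\sqrt n)$ for $|y-n/2|\le2\rho n$. Other values of $y$ contribute negligibly by Cauchy–Schwarz. Hence
$$L(\epsilon_1,\epsilon_1,n,f)=\frac{n/4+V_1}{(n+\sqrt n)^2}+o(n^{-3}).\tag{19}$$

Now let $\epsilon_2$ be arbitrary and take any prior on $\Theta$. Up to a negligible term, $B_2-B_1$ is the sum over typical $y$ of $\mathrm{mmse}(P_1(y,\cdot),g_1(y,\cdot))$. Multiplying the weights $P(t)$ by factors $\simeq1$ changes $\mathrm{mmse}(P,g)$ by a factor $\simeq1$. The same holds for the increments of an increasing $g$, since a variance is half the mean squared difference of two independent copies. So Lemma 1 and (4) give
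$$B_2-B_1=(1+o(1))\,\kappa_2^2\sum_{y\text{ typical}}\mathbb P(T_1=y)\,v(y)^2\,\mathbb E\,\mathrm{Var}(H_y\mid H_y+Z_2)+\mathrm{negl}.\tag{20}$$
Here $H_y$ has the hypergeometric law of $T_2$ given $T_1=y$. If $\Delta_2=0$, there is no conditioning.

Put $s^2=nf(1-f)/4$ and $\tau_n=\Delta_2s$. We claim that, uniformly,
$$s^{-2}\,\mathbb E\,\mathrm{Var}(H_y\mid H_y+Z_2)=\Psi(\tau_n)+o(1).\tag{21}$$
It suffices to consider sequences of parameters and typical $y$ along which $\tau_n\to\tau\in[0,\infty]$. By the hypergeometric central limit theorem, $\bar H=(H_y-\mathbb EH_y)/s$ converges in law to $\xi$. By Hoeffding's inequality, its fourth moments are bounded. This settles the case $\Delta_2=0$. If $\tau=\infty$, both the left side of (21) and $\Psi(\tau_n)$ are at most $2/\tau_n^2$.

Otherwise $\Delta_2\to0$ through positive values, and $\Delta_2Z_2$ converges in law to $\zeta$. The posterior mean of $\bar H$ given $\tau_n\bar H+\Delta_2Z_2=u$ is
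$$\frac{\mathbb E[\bar He^{-|u-\tau_n\bar H|}]}{\mathbb E[e^{-|u-\tau_n\bar H|}]}.$$
Its numerator and denominator are uniformly Lipschitz in $u$ and converge pointwise. The ratio therefore converges locally uniformly to the same expression for $(\xi,\tau)$. The estimation errors converge in law and have bounded fourth moments, so the left side of (21) tends to $\Psi(\tau)$. The same argument with $\xi$ in place of $\bar H$ gives $\Psi(\tau_n)\to\Psi(\tau)$. This proves (21).

Since $\kappa_2=4V_1/(nf)$, combining (18), (20), (21) and Lemma 6 yields
$$L(\epsilon_1,\epsilon_2,n,f)-L(\epsilon_1,\infty,n,f)=\frac{4(1-f)V_1^2}{fn^3}\big(\Psi(\tau_n)+o(1)\big).$$
Subtract the case $\epsilon_2=\epsilon_1$ and use (19). ∎

### B. Proof of Theorem 3

The case $j=1$ is Theorem 2 with $\epsilon_2=\infty$. For $j\ge2$,
$$B_j-B_{j-1}=\mathbb E\,\mathrm{Var}\big(g_{j-1}(U^j-Z_je_j)\mid U^j\big).$$
For $U^j=x\in\mathcal T$, Lemma 1(b) and (c) show that the conditional variance is
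$$(1+O(\rho))\,\kappa_j^2v(x_1)^2V_j+\mathrm{negl}.$$
By Lemma 1(a), (4) and Lemma 6, both ends of (18) equal $(1+o(1))\kappa_j^2V_j/n^2$. ∎

### C. Proof of Theorem 4

*Upper bounds.* Let $\boldsymbol w$ attain $A(\boldsymbol\epsilon)$. The estimator
$$\frac{\langle\boldsymbol w,\boldsymbol x\rangle+\|\boldsymbol w/\boldsymbol\epsilon\|_\infty\,\zeta}{1+\|\boldsymbol w\|_2}$$
is a rescaled Laplace mechanism, so it is $\boldsymbol\epsilon$-DP. Since $\mathrm{Var}(P)\le1/4-\mu_P^2$, its risk is at most
$$\frac{A(\boldsymbol\epsilon)}{(1+\|\boldsymbol w\|_2)^2}\le\frac{A(\boldsymbol\epsilon)}{(1+n^{-1/2})^2}\le L_0+A(\boldsymbol\epsilon)-\frac1{4n}.$$
Also $L(\boldsymbol\epsilon)\le1/4$. A single geometric count at level $\epsilon_{\min}$, shrunk as in the proof of (19), gives
$$L(\boldsymbol\epsilon)-L_0\le\frac1{n^2(\cosh\epsilon_{\min}-1)}.$$
These inequalities prove both upper bounds.

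*Lower bounds.* Order the users so that $\epsilon^{(1)}\le\dots\le\epsilon^{(n)}$. Under the Beta prior, the Bayes risk of $M$ on binary data is
$$L_0+\frac{\mathbb E(\hat T-T)^2}{(n+\sqrt n)^2},$$
where $T$ is the total count and $\hat T=n/2+(n+\sqrt n)M$. The prior gives $[1/4,3/4]$ probability at least $1/3$: equality holds at $n=1$, and the probability increases with $n$.

Condition on such a $p$ and on all but the first $k$ bits. What remains is to estimate their sum $H\sim\mathrm{Bin}(k,p)$, with mass function $b$. Let $1\le d\le\sqrt k$ be an integer. By group privacy, the output laws given $H=t$ and $H=t+d$ are within a factor $e^{d\epsilon^{(k)}}$. The two conditional squared errors therefore sum to at least $d^2e^{-d\epsilon^{(k)}}/2$.

By log-concavity,
$$\sum_t\min\{b(t),b(t+d)\}=1-\max_t\mathbb P(t<H\le t+d)\gtrsim1.$$
The last inequality follows from the Berry–Esseen theorem for large $k$, and from $d\le k$ for bounded $k$. Consequently
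$$L(\boldsymbol\epsilon)-L_0\gtrsim n^{-2}d^2e^{-d\epsilon^{(k)}}.$$
Taking $k=d=1$ settles the case $\epsilon_{\min}>1$.

If $\epsilon_{\min}\le1$, let $k$ be the largest index with $k(\epsilon^{(k)})^2\le1$, and take $d=\lfloor\sqrt k\rfloor$. Then $L(\boldsymbol\epsilon)-L_0\gtrsim k/n^2$. If $k\le n/2$, uniform weights on the last $n-k$ users give
$$A(\boldsymbol\epsilon)-\frac1{4n}\le\frac k{4n(n-k)}+\frac{2(k+1)}{(n-k)^2}\lesssim\frac k{n^2},$$
as required. If $k>n/2$, then $L(\boldsymbol\epsilon)-L_0\gtrsim1/n\ge L_0$. Hence $L(\boldsymbol\epsilon)-L_0\gtrsim L(\boldsymbol\epsilon)$, and (1) completes the proof. ∎
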